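# Input Reconstruction in Kernel-based Operator Learning: Exact Error Floors and a Planar Exception

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-stage kernel methods for operator learning come in two versions. The symmetric version learns the operator on inputs reconstructed from $n$ observations. The asymmetric version of Kempf (2026) omits this reconstruction. We ask whether omitting it improves the attainable accuracy. We answer this for Darcy flow with a Gaussian Matérn log-permeability of smoothness $0<s<1$, observed on a grid of width $h$.

In dimension $d\ge3$ it does: the two errors have exact orders $h^{2s}$ and $h^{1+s}$. In the plane it does not: both are asymptotic to the same explicit multiple of $h^{1+s}\sqrt{\log(1/h)}$. These statements follow from an expansion that identifies the optimal surrogate up to $O(h^{1+2s-\epsilon})$, which is below its own error. To this accuracy, the optimal surrogate is a deterministic multiple of the solution for the reconstructed input. Planar duality makes the multiple equal to one. For $d\ge3$ it can be learned from a single training pair.

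## 1 Introduction

A surrogate for an operator $\mathcal G$ between function spaces sees its input $u$ only through finitely many observations $Su\in\mathbb R^n$. In the kernel method of Batlle et al. (2024), an offline regression $A_{\rm off}$ learns a discretized operator $g$ from $N$ training pairs, and an online step $A_{\rm on}$ recovers the output from $m$ predicted values. There, $g$ is obtained by applying $\mathcal G$ to a kernel reconstruction $A_{le}Su$ of the input.

Kempf (2026) observes that the surrogate never uses $A_{le}$ and removes it from the framework. His analysis assumes that the observations determine the sampled output, and it sets aside the unobserved part of the input. When this part is present, the two frameworks learn different maps. *Does removing $A_{le}$ then lower the error that remains when $N$ and $m$ are unlimited?* We study this question for Darcy flow, the benchmark of both papers.

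Existing estimates do not decide it. Multiplying the input reconstruction error by a Lipschitz constant, as in Lanthaler et al. (2022), gives at best the order $h^s$ for a field of smoothness $s$ resolved to scale $h$. For truncated lognormal coefficients, Charrier (2012) and Charrier and Debussche (2013) prove strong and weak estimates corresponding at best to $h^s$ and $h^{2s}$. Guth and Kaarnioja (2024) treat smoother fields, and Hall et al. (2016) study unresolved frequencies in finite element computations. Zahm et al. (2020) bound the error of a conditional expectation from above, which does not control its distance from the solution for the reconstructed input.

Our main contribution is the expansion
$$\mathcal G(u)=\gamma_h\,\mathcal G(\bar u)+D\mathcal G(\bar u)(u-\bar u)+O(h^{1+2s-\epsilon}),\qquad \bar u=A_{le}Su,$$
in the root mean square $L_2$ norm, where $\gamma_h$ is deterministic and $\gamma_h=1$ in the plane. The usual Taylor bound for the remainder is about $h^{2s}$, so the expansion gains a full power of $h$. It holds for any variance of the field. It yields the following errors, together with their leading constants.

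| | with $A_{le}$ | without $A_{le}$ (optimal) |
|---|---|---|
| $d=2$ | $h^{1+s}\sqrt{\log(1/h)}$ | the same, with ratio tending to $1$ |
| $d\ge3$ | $h^{2s}$ | $h^{1+s}$ |

The proof borrows several ideas. Planar duality is due to Keller (1964), Matheron (1967) and Dykhne (1971), and the coefficient $\frac12-\frac1d$ that appears in $\gamma_h$ is the classical one for effective permeabilities. The gain of regularity in harmonic coordinates was exploited by Owhadi and Zhang (2007). We use flux correctors as in Gloria et al. (2020) and a two-coefficient analogue of the homogenization commutator of Duerinckx et al. (2020). Fixing a mean by a constant and bounding the fluctuation by a Poincaré inequality follows Gloria and Otto (2011) and Linares et al. (2024). To get below the size of the fluctuations, we apply these tools to a field whose unobserved part has been amplified, and then interpolate in the amplitude.

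Section 2 fixes the framework and collects Gaussian estimates. Section 3 contains the deterministic tools. Section 4 proves the expansion and derives the budget rule, and Section 5 concludes.

## 2 The Two-Stage Framework with Random Inputs

### 2.1 The Setting

Let $d\ge2$ and $\mathcal D=(0,1)^d$, and let $v=\mathcal G(u)\in H^1_0(\mathcal D)$ solve $-\operatorname{div}(e^u\nabla v)=1$. Then $\mathcal G(u+c)=e^{-c}\mathcal G(u)$ for constants $c$. Differentiating the equation and using the energy estimate shows that $\mathcal G:L_\infty\to H_0^1$ is smooth, with
$$\|D^j\mathcal G(u)\|\le C_j\exp(C_j\|u\|_\infty),\qquad j\ge0.\tag{1}$$
Inputs are functions on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. We write $\Pi_L$ for the Fourier projection onto $|k|\le L$.

**Assumption 1.** The input $u$ is a centered Gaussian field with the periodic Matérn covariance kernel
$$\sum_{k\in\mathbb Z^d}\lambda_ke^{2\pi ik\cdot(x-y)},\qquad\lambda_k=\tau^2(\kappa^2+|k|^2)^{-s-d/2},$$
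where $0<s<1$ and $\tau,\kappa>0$. Further, $1/h\in\mathbb N$, and $P=A_{le}\circ S$ is one of the following.

1. *Grid sampling:* $S$ evaluates at the $n=h^{-d}$ points of $h\mathbb Z^d/\mathbb Z^d$, and $A_{le}$ is interpolation with the covariance kernel.
2. *PCA:* $S$ returns the Fourier coefficients with $|k|\le1/h$, and $P=\Pi_{1/h}$.

Throughout, $h$ is sufficiently small. Constants may depend on $d,s,\tau,\kappa$ and on auxiliary exponents, but not on $h$.

The native space $\mathcal H=H^{s+d/2}(\mathbb T^d)$ has the norm $\|\eta\|_{\mathcal H}^2=\sum|\hat\eta_k|^2/\lambda_k$. On this space $P$ is an orthogonal projection, so
$$\bar u:=Pu\qquad\text{and}\qquad w:=u-\bar u$$
are independent. Also, $P$ commutes with translations by $h\mathbb Z^d$ and with signed permutations of the coordinates.

For grid sampling put $\lambda_k^*=\sum_{l\ne0}\lambda_{k+l/h}$. The interpolant has the Fourier coefficients $\lambda_k(\lambda_k+\lambda_k^*)^{-1}\sum_l\hat u_{k+l/h}$. Hence
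$$\mathbb E|\hat w_k|^2=\frac{\lambda_k\lambda_k^*}{\lambda_k+\lambda_k^*}\asymp\max(|k|,1/h)^{-2s-d}.\tag{2}$$
In both cases $\mathbb E\|w\|_2^2\asymp h^{2s}$.

### 2.2 The Two Discretized Operators

Let $S_Y$ denote evaluation at the output points.

**Observation 1 (Different targets).** In the symmetric framework the training inputs lie in the range of $A_{le}$, and the offline stage approximates $g=S_Y\circ\mathcal G\circ A_{le}$. In the asymmetric framework, with training inputs drawn from the law of $u$, the target of least-squares regression is $g(Su)=\mathbb E[S_Y\mathcal G(u)\mid Su]$. These targets are the sampled versions of
$$\mathcal A_{\rm sym}(u):=\mathcal G(\bar u),\qquad\mathcal A_{\rm asym}(u):=\mathbb E[\mathcal G(u)\mid Su].$$

With $\|v\|_*:=(\mathbb E\|v\|^2_{L_2(\mathcal D)})^{1/2}$, we define the *error floors*
$$E_{\rm sym}:=\|\mathcal G(u)-\mathcal A_{\rm sym}(u)\|_*,\qquad E_{\rm asym}:=\|\mathcal G(u)-\mathcal A_{\rm asym}(u)\|_*.$$
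Conditional expectation is an orthogonal projection. Thus no surrogate that uses only $Su$ and independent training data has an error below $E_{\rm asym}$, and
$$E_{\rm sym}^2=E_{\rm asym}^2+\|\mathcal A_{\rm asym}(u)-\mathcal A_{\rm sym}(u)\|_*^2.\tag{3}$$

### 2.3 Gaussian Estimates

We say that an operator $W$ has *cutoff* $L\ge2$ if
$$\|W\eta\|_{\mathcal H}\le C\|\eta\|_{\mathcal H}\quad\text{and}\quad\|W\eta\|_2\le CL^{-s-d/2}\|\eta\|_{\mathcal H}.$$
Splitting the Fourier series at $L$ then gives $\|W\eta\|_\infty\le CL^{-s}\|\eta\|_{\mathcal H}$.

We only need the following examples. The identity and $P$ have cutoff $2$. The operators $1-\Pi_L$ and $(1-\Pi_L)P$ have cutoff $L$. Finally, $1-P$ has cutoff $1/h$. For grid sampling this holds because $\zeta=\eta-P\eta$ vanishes on the grid, so that $\hat\zeta_k=-\sum_{l\neq0}\hat\zeta_{k+l/h}$. One applies the Cauchy–Schwarz inequality to this sum for $|k|_\infty\le1/(2h)$.

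**Lemma 2.** *For these operators, $0\le\alpha<s$, $1\le r<\infty$ and $\epsilon>0$, we have $(\mathbb E\|Wu\|_{C^\alpha}^r)^{1/r}\le CL^{\alpha-s+\epsilon}$.*

*Proof.* The standard deviation of a linear functional of $u$ is its norm on $\mathcal H$. Thus $Wu(x)$ has standard deviation at most $CL^{-s}$. Since $\mathcal H\subset C^s$, the increments have standard deviation at most
$$C\min(L^{-1},|x-y|)^s\le CL^{\beta-s}|x-y|^\beta,\qquad\alpha<\beta<s.$$
Kolmogorov's criterion gives the claim. ∎

By Fernique's theorem, norms of Gaussian fields with uniformly bounded means have uniformly bounded exponential moments. We use this without further mention.

Let $\|f\|_{H^{-1}}^2=\sum(1+|k|^2)^{-1}|\hat f_k|^2$, and let $\|\cdot\|_{\rm HS}$ be the Hilbert–Schmidt norm of maps $\mathcal H\to H^{-1}(\mathbb T^d)$.

**Lemma 3.** *Let $f\in L_2(\mathbb T^d)$, $L\ge2$ and $0<\alpha<s$.*

1. *If $U:\mathcal H\to C(\mathbb T^d)$ is linear and $\|U\eta\|_\infty+L^{d/2}\|U\eta\|_2\le\beta\|\eta\|_{\mathcal H}$, then*
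$$\|\eta\mapsto f\,U\eta\|_{\rm HS}\le C\beta L^{-1}\sqrt{\log L}\,\|f\|_2.$$
2. *Let $W$ have cutoff $L$. Let $B$ be linear with $\|B\eta\|_\infty\le C\|\eta\|_{C^\alpha}$, and suppose that $B$ maps trigonometric polynomials into $C^1$ with $\|\nabla B\eta\|_\infty\le C\|\nabla\eta\|_{C^\alpha}$ and $\|\nabla B\eta\|_2\le C\|\nabla\eta\|_2$. Then*
$$\|\eta\mapsto f\,BW\eta\|_{\rm HS}\le CL^{\alpha-s}\sqrt{\log L}\,\|f\|_{H^{-1}}.$$

*Proof.* 1. Let $(\eta_\nu)$ be an orthonormal basis of $\mathcal H$. Since $\sum_\nu|U\eta_\nu(x)|^2\le\beta^2$, the frequencies $|k|>L$ contribute at most $\beta^2L^{-2}\|f\|_2^2$ to the squared norm. Each single Fourier coefficient of $fU\eta$ is a functional of $\eta$ of norm at most $\beta L^{-d/2}\|f\|_2$. It remains to use $\sum_{|k|\le L}(1+|k|^2)^{-1}\le CL^{d-2}\log L$.

2\. For $R=2,4,8,\dots$ put $B_R=B(\Pi_R-\Pi_{R/2})W$, omitting $\Pi_{R/2}$ when $R=2$. Put $\beta_R=R^{\alpha+d/2}\max(R,L)^{-s-d/2}$. For $\|\eta\|_{\mathcal H}\le1$, Bernstein's inequalities give
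$$\|B_R\eta\|_\infty\le C\beta_R,\qquad\|\nabla B_R\eta\|_\infty+R^{d/2}\|\nabla B_R\eta\|_2\le CR\beta_R.$$
Write $f=f_0+\operatorname{div}f_1$ with $\|f_0\|_2+\|f_1\|_2\le C\|f\|_{H^{-1}}$. Then
$$fB_R\eta=f_0B_R\eta+\operatorname{div}(f_1B_R\eta)-f_1\cdot\nabla B_R\eta.$$
The first two terms have Hilbert–Schmidt norm at most $C\beta_R\|f\|_{H^{-1}}$, because $\sum_\nu|B_R\eta_\nu(x)|^2\le C\beta_R^2$. By part 1, the third has norm at most $C\beta_R\sqrt{\log R}\,\|f\|_{H^{-1}}$. Summing over $R$ proves the claim. ∎

**Lemma 4.** *Let $\mathcal N$ be a continuous seminorm on $C^\alpha(\mathbb T^d)$, $0<\alpha<s$, such that $\Sigma=\{\mathcal N<1\}$ has positive probability. Let $\mathbb E'$ denote expectation conditional on $u\in\Sigma$. If $F:\Sigma\to H^{-1}$ is $C^1$ and bounded, with bounded derivative, then*
$$\mathbb E'\|F-\mathbb E'F\|_{H^{-1}}^2\le\mathbb E'\|DF(u)\|^2_{\rm HS}.$$

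*Proof.* Expanding in an orthonormal basis, we may take $F$ scalar. A finite-dimensional standard Gaussian measure conditioned on a convex set satisfies the Poincaré inequality with constant one (Brascamp and Lieb, 1976). Apply this to $\Pi_Lu$ and the set $\{\mathcal N<r\}$, where $r<1$ is close to $1$ and is not an atom of $\mathcal N(u)$. By Lemma 2, $\Pi_Lu\to u$ in $C^\alpha$ in probability. Let $L\to\infty$ and then $r\uparrow1$, using bounded convergence. ∎

## 3 Elliptic Estimates

In this section $0<\alpha<1$ is fixed, $\rho(x)=\operatorname{dist}(x,\partial\mathcal D)$, and repeated indices are summed.

### 3.1 The Dirichlet Problem

The following facts are classical, but we need to track the constants. The letter $\Lambda$ stands for quantities of the form $C\exp(C\|u\|_{C^\alpha})$. Let $\Gamma$ be the Dirichlet Green function of $-\operatorname{div}(e^u\nabla\,\cdot)$, and let $\Gamma_0$ be the fundamental solution of $-\Delta$. For bounded $F$, the solution $z\in H_0^1$ of $-\operatorname{div}(e^u\nabla z)=\operatorname{div}F$ is
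$$z(x)=-\int_{\mathcal D}F(y)\cdot\nabla_y\Gamma(x,y)\,dy.\tag{4}$$

**Lemma 5.** *For $u\in C^\alpha(\overline{\mathcal D})$,*
$$\|\mathcal G(u)\|_{C^{1,\alpha}}\le\Lambda,\qquad\int\mathcal G(u)\ge\Lambda^{-1},\qquad|\nabla_y\Gamma(x,y)|\le\Lambda|x-y|^{1-d}.$$
*Moreover, $e^{u(y)}\nabla_y\Gamma(x,y)=\nabla\Gamma_0(y-x)+o(|x-y|^{1-d})$ as $y\to x$. For each $R$, this is uniform over $\|u\|_{C^\alpha}\le R$ and $\rho(x)\ge1/R$.*

*Proof.* Reflect the coefficient evenly and solutions oddly across the faces. On balls of radius at most $(1+\|u\|_{C^\alpha})^{-1/\alpha}$, the rescaled and normalized coefficient has universally bounded ellipticity and Hölder norm. The interior estimates of Gilbarg and Trudinger (2001, Theorem 8.17 and Section 8.11) therefore hold there with universal constants. Together with the energy estimate, they give the first bound. The second follows from $\int\mathcal G(u)=\max_{z\in H_0^1}\int(2z-e^u|\nabla z|^2)$.

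The same interior estimates give, for $r\le1$,
$$|\nabla z(x)|\le\Lambda r^{-d/2}\|\nabla z\|_{L_2(B_r(x)\cap\mathcal D)}$$
whenever $z$ solves the homogeneous equation in $B_r(x)\cap\mathcal D$ and vanishes on $\partial\mathcal D$. Take $r=|x-y|/(2\sqrt d)$ and let $F$ in (4) be supported in $B_r(y)$. Then $|\nabla z(x)|\le\Lambda r^{-d/2}\|F\|_2$. Duality, followed by the local estimate in $y$, yields $|\nabla_x\nabla_y\Gamma|\le\Lambda|x-y|^{-d}$. Integrate this in $x$ along the ray pointing away from $y$, up to $\partial\mathcal D$, where $\nabla_y\Gamma$ vanishes. This gives the third bound.

Finally, consider the fields $\xi\mapsto r^{d-1}e^{u(x+r\xi)}\nabla_y\Gamma(x,x+r\xi)$. They have divergence $-\delta_0$, are bounded by $\Lambda|\xi|^{1-d}$, and are locally equicontinuous away from $0$. Along any admissible sequence $(u,x,r)$ with $r\to0$, every limit is curl-free. By Liouville's theorem it equals $\nabla\Gamma_0$. ∎

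### 3.2 Harmonic Coordinates and Duality

Let $a=e^p$ with $\|p\|_{C^\alpha(\mathbb T^d)}\le\delta$, where $\delta=\delta(d,\alpha)$ is small. The *harmonic coordinates* $\phi_i$ solve $\operatorname{div}(a\nabla\phi_i)=0$, with $\phi_i-x_i$ periodic and of mean zero. The operator $\mathcal R=\nabla\Delta^{-1}\operatorname{div}$ is bounded on $C^\alpha$ and on $L_2$, and
$$\nabla\phi_i=\big(1+\mathcal R(a-1)\big)^{-1}\mathbf e_i.\tag{5}$$
Hence $\|\nabla\phi-I\|_{C^\alpha}\le C\delta$, and $\phi$ is a $C^{1,\alpha}$ diffeomorphism. Also, $p\mapsto\nabla\phi$ is smooth in $C^\alpha$ with bounded derivative. For a function $z$, we define $\nabla^\phi z$ by $\nabla z=(\nabla^\phi z)_k\nabla\phi_k$.

**Lemma 6.** *Let $-\operatorname{div}(a\nabla z)=f$ with $f\in C^\alpha$. Then $\nabla^\phi z$ is $C^1$, and the following bounds hold.*

1. *If the equation holds on $\mathbb T^d$, then $\|\nabla\nabla^\phi z\|_2\le C\|f\|_2$ and $\|\nabla\nabla^\phi z\|_\infty\le C\|f\|_{C^\alpha}$.*
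2. *If it holds in $\mathcal D$ and $z\in C^{1,\alpha}(\overline{\mathcal D})$, then $|\nabla\nabla^\phi z|\le C\rho^{\alpha-1}(\|z\|_{C^{1,\alpha}}+\|f\|_{C^\alpha})$.*

*Proof.* For $Z\in C^2$ we have $\nabla^\phi(Z\circ\phi)=(\nabla Z)\circ\phi$. Since $a\nabla\phi_k$ is divergence-free,
$$\operatorname{div}\big(a\nabla(Z\circ\phi)\big)=(\tilde a_{kl}\partial_{kl}Z)\circ\phi,\qquad\tilde a_{kl}:=(a\nabla\phi_k\cdot\nabla\phi_l)\circ\phi^{-1}.$$
Here $\|\tilde a-I\|_{C^\alpha}\le C\delta$.

On the torus, a Neumann series about the Laplacian, convergent in both $C^{2,\alpha}$ and $H^2$, solves $-\tilde a_{kl}\partial_{kl}Z=f\circ\phi^{-1}+c$ for some constant $c$. Composing with $\phi$ and integrating gives $c=0$. Thus $z-Z\circ\phi$ is constant, which proves part 1.

For part 2, solve $-\tilde a_{kl}\partial_{kl}Z=f\circ\phi^{-1}$ in the ball of radius $\rho(x)/4$ about $\phi(x)$, with boundary values $z\circ\phi^{-1}$. The maximum principle gives $z=Z\circ\phi$. Now apply the interior Schauder estimate to $Z$ minus its affine Taylor polynomial at $\phi(x)$ (Gilbarg and Trudinger, 2001, Theorem 6.13 and Corollary 6.3). ∎

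The *effective matrix* is defined by $\mathbf A(p)\mathbf e_i=\int a\nabla\phi_i$. It is symmetric, with eigenvalues between $e^{-\|p\|_\infty}$ and $e^{\|p\|_\infty}$. It satisfies $\mathbf A(p+c)=e^c\mathbf A(p)$, and $\mathbf A(p\circ O)=O^{\mathsf T}\mathbf A(p)O$ for signed permutations $O$. Put $\Psi(p)=\frac1d\log\det\mathbf A(p)$.

**Lemma 7.** *The function $\Psi$ is analytic near $0$ in $L_\infty$, and*
$$\tfrac12D^2\Psi(0)[w,w]=\Big(\frac12-\frac1d\Big)\Big(\int w^2-\Big(\int w\Big)^2\Big).$$
*If $d=2$, then $\Psi(-p)=-\Psi(p)$.*

*Proof.* Expanding (5) in $L_2$ gives analyticity and
$$\mathbf A(p)\mathbf e_i=\mathbf e_i\int(1+p+p^2/2)-\int p\,\mathcal R(p\mathbf e_i)+O(\|p\|_\infty^3).$$
The symbol $kk^{\mathsf T}/|k|^2$ of $\mathcal R$ has trace one for $k\neq0$, which yields the formula.

Let $d=2$ and let $O$ be the rotation by $\pi/2$. The field $Oa\nabla\phi_i$ is curl-free with mean $O\mathbf A(p)\mathbf e_i$. Its product with $a^{-1}$ is divergence-free with mean $O\mathbf e_i$. This gives Keller's identity $\mathbf A(-p)O\mathbf A(p)=O$. Take determinants. ∎

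### 3.3 Comparing Two Coefficients

Let $b=e^{p'}$ be a second coefficient with $\|p'\|_{C^\alpha}\le\delta$ and harmonic coordinates $\psi$. Define
$$M_{ij}=(a-b)\nabla\phi_i\cdot\nabla\psi_j,\qquad\chi_j=\psi_j-\phi_j,\qquad J_j=b\nabla\psi_j-a\nabla\phi_j.$$
The field $J_j$ is divergence-free. Denote its mean by $\bar J_j$. The skew-symmetric field $\sigma_{j,kl}=\Delta^{-1}(\partial_lJ_{j,k}-\partial_kJ_{j,l})$ then satisfies $J_{j,k}=\bar J_{j,k}+\partial_l\sigma_{j,kl}$. Put
$$\Theta=h+|\chi|+|\sigma|+|\bar J|,\qquad\omega=(h+\rho)^{\alpha-1}+h(h+\rho)^{-2}.$$

**Proposition 8.** *We have $\int M=\mathbf A(p)-\mathbf A(p')$ and $\|\Theta\|_2\le h+C\|M\|_{H^{-1}}$. If $q=\Pi_Kq$ with $K\ge1$, then, with $\Lambda=C\exp(C\|q\|_{C^\alpha})$,*
$$\|\mathcal G(q+p)-\mathcal G(q+p')\|_2^2\le\Lambda K^2\int_{\mathcal D}\omega\,\Theta^2.$$

*Proof.* By definition, $M_{ij}=a\nabla\phi_i\cdot\nabla\chi_j-\nabla\phi_i\cdot J_j$. Integration gives the first claim. With the gradient field $\xi_i=\nabla\phi_i-\mathbf e_i$, the same identity reads
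$$M_{ij}-(\partial_i\chi_j-J_{j,i})=\operatorname{div}\big(\chi_j(a\nabla\phi_i-\mathbf e_i)\big)-\partial_l(\xi_{i,k}\sigma_{j,kl})-\xi_i\cdot\bar J_j.$$
Let $\Xi=\|\chi\|_2+\|\sigma\|_2+|\bar J|$. The right-hand side has $H^{-1}$ norm at most $C\delta\,\Xi$. The Fourier coefficients of $\nabla\chi_j$ and $J_j$ are orthogonal vectors, so $\Xi\le C\sum_j\|\nabla\chi_j-J_j\|_{H^{-1}}$. For small $\delta$, the second claim follows.

Now let $v=\mathcal G(q+p)$, $v'=\mathcal G(q+p')$ and $V=\nabla^\phi v$. We have $-\operatorname{div}(a\nabla v)=e^{-q}+a\nabla q\cdot\nabla v$ and $\|\nabla q\|_{C^\alpha}\le CK\|q\|_{C^\alpha}$. Lemmas 5 and 6 therefore give
$$|V|\le\Lambda,\qquad|\nabla V|\le\Lambda K\rho^{\alpha-1}.$$
Choose $0\le\zeta\le1$ with $\zeta=0$ for $\rho\le h$, $\zeta=1$ for $\rho\ge2h$, and $|\nabla\zeta|\le1/h$. Then $\tilde v=v+\zeta V_j\chi_j\in H_0^1$ satisfies
$$b\nabla\tilde v-a\nabla v=(1-\zeta)(b-a)\nabla v+\zeta V_jJ_j+b\chi_j\nabla(\zeta V_j).$$
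Multiply by $e^q$ and take the divergence. By skew-symmetry, $\partial_k(f\partial_l\sigma_{j,kl})=-\partial_k(\sigma_{j,kl}\partial_lf)$ for Lipschitz $f$. Hence $-\operatorname{div}(e^qb\nabla(v'-\tilde v))=\operatorname{div}F$, where
$$F=e^q\big[(1-\zeta)(b-a)\nabla v+\zeta V_j\bar J_j+b\chi_j\nabla(\zeta V_j)\big]-\sigma_j\nabla(e^q\zeta V_j).$$
We have $\omega\ge1$ everywhere and $\omega\ge1/(9h)$ where $\rho\le2h$. Thus $|F|\le\Lambda K\omega\Theta$. By (4), Lemma 5 and the Cauchy–Schwarz inequality,
$$|(v'-\tilde v)(x)|^2\le\Lambda K^2\int|x-y|^{3/2-d}\omega(y)\,dy\int|x-y|^{1/2-d}\omega(y)\Theta(y)^2\,dy.$$
The first integral is bounded uniformly in $x$ and $h$. Indeed, $\omega$ has bounded integral as a function of $\rho\in(0,1)$, and $|x-y|^{3/2-d}$ has bounded integral over each slice of $\mathcal D$ parallel to a face. Integrating in $x$ and using $|\tilde v-v|\le\Lambda\Theta$ completes the proof. ∎

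## 4 Error Analysis and Budget Allocation

We now work under Assumption 1 and set
$$\mu_h:=\Big(\frac12-\frac1d\Big)\mathbb E\|w\|_2^2.$$
For grid sampling, $\mathbb E\|w\|_2^2$ is the integral of the squared power function. From here on, $\Lambda$ stands for $C\exp(C\|\bar u\|_{C^\alpha})$ with $\alpha<s$. All its moments are bounded uniformly in $h$.

### 4.1 Amplifying the Unobserved Part

Fix $0<\theta<s/4$ and put
$$\alpha=\theta,\qquad K=h^{-\theta},\qquad T=h^{2\theta-s}.$$
The field $Tw$ has size about $h^{2\theta}$. Nevertheless, up to an error of almost first order in $h$, it changes the solution only by a deterministic factor.

**Proposition 9.** *For every $|t|\le T$ there is a deterministic number $c(t)$ such that, uniformly in $t$,*
$$\|\mathcal G(\bar u+tw)-e^{-c(t)}\mathcal G(\bar u)\|_*\le Ch^{1-2\theta},\qquad|c(t)-t^2\mu_h|\le CT^2h^{2s+\theta s/2}.$$
*If $d=2$, then $c(t)=0$.*

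*Proof.* **Step 1: conditioning.** Let $q=\Pi_K\bar u$ and $\bar p=\bar u-q$, and let
$$\Sigma=\{\|\bar p\|_{C^\alpha}+T\|w\|_{C^\alpha}<\delta/3\}.$$
By Lemma 2 and Markov's inequality, $\mathbb P(\Sigma^c)=O(h^r)$ for every $r$. Let $\mathbb E'$ be expectation conditional on $\Sigma$. The conditional law is invariant under grid translations, under signed permutations, and under each of the sign changes $\bar u\mapsto-\bar u$ and $w\mapsto-w$. Define
$$p=\bar p+tw,\qquad c=c(t)=\mathbb E'[\Psi(p)-\Psi(\bar p)],\qquad p'=\bar p+c.$$
Then $|c|\le2\delta/3$, so Section 3.3 applies to $p$ and $p'$ on $\Sigma$.

**Step 2: the constant.** If $d=2$, then $\Psi$ is odd and the laws of $p$ and $\bar p$ are symmetric. Hence $c=0$. In any dimension,
$$\Psi(p)-\Psi(\bar p)=tD\Psi(\bar p)w+\tfrac{t^2}2D^2\Psi(0)[w,w]+O\big((\|\bar p\|_\infty+\|tw\|_\infty)\|tw\|_\infty^2\big).$$
The first term has mean zero, because it is odd in $w$. By Lemma 2, the last has mean $O(T^2h^{2s+\theta s/2})$. For the middle term use Lemma 7, the bound $\mathbb E(\int w)^2\le Ch^{2s+d}$, and $\mathbb P(\Sigma^c)=O(h^r)$. This proves the estimate for $c(t)$.

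**Step 3: the fluctuation of $M$.** Put $\mathfrak m=(\mathbb E'\|M\|_{H^{-1}}^2)^{1/2}$, which is finite since $M$ is bounded on $\Sigma$. Let a dot denote the derivative with respect to $u$ in a direction $\eta\in\mathcal H$. Then
$$\dot p'=(1-\Pi_K)P\eta,\qquad\dot p=\dot p'+t(1-P)\eta,$$
and
$$\dot M_{ij}=t(\eta-P\eta)\,a\nabla\phi_i\cdot\nabla\psi_j+\dot p'M_{ij}+(\nabla^\phi\dot\phi_i)_kM_{kj}+(\nabla^\psi\dot\psi_j)_kM_{ik}.\tag{6}$$
By Lemma 3(1), the first term has Hilbert–Schmidt norm at most $CTh^{1+s}\sqrt{\log(1/h)}\le Ch$.

Every other term contains $M$ itself as a factor. Differentiating the equation for $\phi_i$ gives
$$-\operatorname{div}(a\nabla\dot\phi_i)=\operatorname{div}(\dot p\,a\nabla\phi_i)=a\nabla\phi_i\cdot\nabla\dot p.$$
By (5) and Lemma 6(1), the map $\dot p\mapsto(\nabla^\phi\dot\phi_i)_k$ therefore satisfies the hypotheses on $B$ in Lemma 3(2). So do its analogue for $\psi$ and the identity. Apply that lemma with $W=(1-\Pi_K)P$ and with $W=1-P$. The last three terms of (6) then have Hilbert–Schmidt norm at most
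$$C(K^{\alpha-s}+Th^{s-\alpha})\sqrt{\log(1/h)}\,\|M\|_{H^{-1}}\le\tfrac14\|M\|_{H^{-1}}$$
for small $h$. Lemma 4 now yields
$$\big(\mathbb E'\|M-\mathbb E'M\|_{H^{-1}}^2\big)^{1/2}\le Ch+\tfrac14\mathfrak m.\tag{7}$$

**Step 4: the mean of $M$.** The function $\mathbb E'M$ is bounded and $h\mathbb Z^d$-periodic. Its nonzero frequencies have modulus at least $1/h$, so
$$\Big\|\mathbb E'M-\mathbb E'\!\int M\Big\|_{H^{-1}}\le Ch.$$
Write $\mathbf A=\mathbf A(p)$ and $\mathbf A'=\mathbf A(p')$. The matrix $\mathbb E'[\log\mathbf A-\log\mathbf A']$ commutes with all signed permutations, so it is a multiple of the identity. Its trace is zero by the choice of $c$, and hence it vanishes. The power series of the logarithm gives
$$|\mathbf A-\mathbf A'-(\log\mathbf A-\log\mathbf A')|\le C\delta|\mathbf A-\mathbf A'|.$$
Since $\int M=\mathbf A-\mathbf A'$, we get $|\mathbb E'\int M|\le C\delta\mathfrak m\le\mathfrak m/4$, provided $\delta$ was chosen small enough. Together with (7), this shows $\mathfrak m\le Ch+\mathfrak m/2$. Thus $\mathfrak m\le Ch$.

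**Step 5: conclusion.** The function $\mathbb E'\Theta^2$ is $h\mathbb Z^d$-periodic, and $\omega$ varies by a bounded factor on each grid cell. By Proposition 8,
$$\mathbb E'\!\int\omega\Theta^2\le C\Big(\int\omega\Big)\mathbb E'\|\Theta\|_2^2\le Ch^2.$$
We have $q+p=\bar u+tw$ and $q+p'=\bar u+c$. On $\Sigma$, moreover, $\|q\|_{C^\alpha}\le\|\bar u\|_{C^\alpha}+\delta$. By Proposition 8 again, the event $\Sigma\cap\{\Lambda\le h^{-2\theta}\}$ contributes at most $Ch^{2-4\theta}$ to the squared error. Its complement has probability $O(h^r)$ for every $r$. By (1) and the Cauchy–Schwarz inequality, it contributes $O(h^2)$. ∎

### 4.2 Expansion of the Optimal Surrogate

**Theorem 10.** *Let Assumption 1 hold. Put $\gamma_h=1$ if $d=2$, and $\gamma_h=\mathbb E\int\mathcal G(u)\big/\mathbb E\int\mathcal G(\bar u)$ if $d\ge3$. Then $\gamma_h=1-\mu_h+o(h^{2s})$, and for every $\epsilon>0$,*
$$\|\mathcal G(u)-\gamma_h\mathcal G(\bar u)-D\mathcal G(\bar u)w\|_*\le Ch^{1+2s-\epsilon},\tag{8}$$
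$$\|\mathcal A_{\rm asym}(u)-\gamma_h\mathcal A_{\rm sym}(u)\|_*\le Ch^{1+2s-\epsilon}.\tag{9}$$

*Proof.* We may assume $\epsilon<s$. Take $\theta=\epsilon/6$ and an integer $\ell\ge3/\theta$. Put $\mathcal G_j=D^j\mathcal G(\bar u)[w,\dots,w]/j!$. By Taylor's formula, (1) and Lemma 2,
$$\Big\|\mathcal G(\bar u+tw)-\sum_{j=0}^\ell t^j\mathcal G_j\Big\|_*\le Ch^{\theta(\ell+1)}\le Ch^3,\qquad|t|\le T.\tag{10}$$

For a function $F$ of $t$, let $[F]_j$ be the coefficient of $t^j$ in its interpolating polynomial at the nodes $t_i=iT/\ell$, $0\le i\le\ell$. By scaling,
$$\|[F]_j\|\le CT^{-j}\max_i\|F(t_i)\|\tag{11}$$
in any norm. Apply this to $F(t)=\sum_{j\le\ell}t^j\mathcal G_j-e^{-c(t)}\mathcal G(\bar u)$. Proposition 9 and (10) give
$$\|\mathcal G_j-[e^{-c}]_j\,\mathcal G(\bar u)\|_*\le CT^{-j}h^{1-2\theta}\le Ch^{1+2s-\epsilon},\qquad2\le j\le\ell.$$
Inserting these bounds into (10) at $t=1$ proves (8) with
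$$\tilde\gamma=1+\sum_{j=2}^\ell[e^{-c}]_j$$
in place of $\gamma_h$.

If $d=2$, then $c\equiv0$ and $\tilde\gamma=1$. If $d\ge3$, integrate over $\mathcal D$ and take expectations. Since $\mathbb E[\mathcal G_1\mid Su]=0$, and $\mathbb E\int\mathcal G(\bar u)$ is bounded below by Lemma 5, we obtain $|\tilde\gamma-\gamma_h|\le Ch^{1+2s-\epsilon}$. This proves (8). Conditioning on $Su$ gives (9).

Finally, Proposition 9 and $T^2h^{2s}=h^{4\theta}$ show that $e^{-c(t)}=1-t^2\mu_h+O(T^2h^{2s+\theta s/2})$. By (11), $\tilde\gamma=1-\mu_h+O(h^{2s+\theta s/2})$. ∎

### 4.3 Error Floors and the Input Budget

Define
$$\mathfrak f_h^2:=\frac1{4\pi^2d}\sum_{k\ne0}\frac{\mathbb E|\hat w_k|^2}{|k|^2},\qquad Z_s:=\sum_{l\in\mathbb Z^2\setminus\{0\}}|l|^{-2-2s}.$$

**Theorem 11.** *For grid sampling, $E_{\rm asym}\sim\mathfrak f_h\|\nabla\mathcal G(u)\|_*$ as $h\to0$. Moreover:*

1. *If $d=2$, then $E_{\rm sym}/E_{\rm asym}=1+O(h^{2s-\epsilon})$ for every $\epsilon>0$, and*
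$$E_{\rm sym}\sim E_{\rm asym}\sim\tau\sqrt{\frac{Z_s}{4\pi}}\;h^{1+s}\sqrt{\log(1/h)}\;\|\nabla\mathcal G(u)\|_*.$$
2. *If $d\ge3$, then $E_{\rm asym}\asymp h^{1+s}$, whereas $E_{\rm sym}\sim\mu_h\|\mathcal G(u)\|_*\asymp h^{2s}$.*

*Proof.* We first evaluate $\mathfrak f_h$. For $d\ge3$, (2) gives $\mathfrak f_h\asymp h^{1+s}$. For $d=2$, fix a small $\beta>0$. The frequencies $|k|>\beta/h$ contribute at most $C_\beta h^{2+2s}$ to $\mathfrak f_h^2$. For the others, $\mathbb E|\hat w_k|^2=\tau^2Z_sh^{2+2s}(1+O(\beta))$. Hence
$$\mathfrak f_h^2\sim\frac{\tau^2Z_s}{4\pi}h^{2+2s}\log(1/h).$$

Next we evaluate the linear term in (8). For deterministic $f$, let $|f|_h$ be the standard deviation of $\int wf$. Since $1-P$ has cutoff $1/h$,
$$|f|_h\le C\min\big(h^s\|f\|_1,\;h^{s+d/2}\|f\|_2\big).\tag{12}$$
Thus $|f|\le1$ implies $|f|_h=o(\mathfrak f_h)$, uniformly in $f$. If $|f(y)|\le\operatorname{dist}_{\mathbb T^d}(x,y)^{1-d}$, then splitting $f$ at distance $h$ from $x$ gives $|f|_h\le C\mathfrak f_h$.

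Let $\bar v=\mathcal G(\bar u)$, and let $\Gamma$ be the Green function for $\bar u$. By (4) and the independence of $w$ and $\bar u$,
$$\|D\mathcal G(\bar u)w\|_*^2=\mathbb E\int|f_x|_h^2\,dx,\qquad f_x(y)=e^{\bar u(y)}\nabla\bar v(y)\cdot\nabla_y\Gamma(x,y).\tag{13}$$
We compare $f_x$ with $f_x^0(y)=\nabla\bar v(x)\cdot\nabla\Gamma_{\mathbb T}(y-x)$, where $\Gamma_{\mathbb T}$ is the periodic Green function of $-\Delta$. By Lemma 5, we always have $|f_x|_h+|f_x^0|_h\le\Lambda\mathfrak f_h$. If $\|\bar u\|_{C^\alpha}\le R$ and $\rho(x)\ge1/R$, the same lemma gives, for every $\beta>0$,
$$|f_x(y)-f_x^0(y)|\le\beta|x-y|^{1-d}+C_{\beta,R}.$$
Letting $h\to0$, then $\beta\to0$, and then $R\to\infty$, we obtain $\mathbb E\int|f_x-f_x^0|_h^2\,dx=o(\mathfrak f_h^2)$.

Now $|f_x^0|_h^2=\nabla\bar v(x)\cdot Q(x)\nabla\bar v(x)$, where $Q(x)$ is the covariance matrix of $\nabla\Delta^{-1}w(x)$. This matrix is $h\mathbb Z^d$-periodic and bounded by $C\mathfrak f_h^2$. By Parseval's identity and symmetry, its mean is $\mathfrak f_h^2I$. Freezing $\nabla\bar v$ on each grid cell gives
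$$\int|f_x^0|_h^2\,dx=\mathfrak f_h^2\big(\|\nabla\bar v\|_2^2+O(\Lambda h^\alpha)\big).$$
By (1) and Lemma 2, $\bar v\to\mathcal G(u)$ in mean square in $H_0^1$. Therefore $\|D\mathcal G(\bar u)w\|_*\sim\mathfrak f_h\|\nabla\mathcal G(u)\|_*$.

By (8) and (9), $E_{\rm asym}$ differs from $\|D\mathcal G(\bar u)w\|_*$ by $O(h^{1+2s-\epsilon})$, which is $o(\mathfrak f_h)$ for $\epsilon<s$. The statements about $E_{\rm sym}$ now follow from (3), (9) and the value of $\gamma_h$, using $2s<1+s$. ∎

Since $n=h^{-d}$, Theorem 11 determines the number of input observations that a given accuracy requires.

**Corollary 12 (Input Budget Rule).** *For grid sampling in $d\ge3$, an error floor of size $\varepsilon$ corresponds to $n\asymp\varepsilon^{-d/(2s)}$ in the symmetric framework and to $n\asymp\varepsilon^{-d/(1+s)}$ in the asymmetric one. For $d=2$ it corresponds to $n\asymp(\varepsilon^{-2}\log(1/\varepsilon))^{1/(1+s)}$ in both.*

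For the exponential covariance ($s=1/2$) in three dimensions, removing $A_{le}$ thus reduces the budget from $\varepsilon^{-3}$ to $\varepsilon^{-2}$. This whole gain is carried by one number, which is easy to learn.

**Corollary 13 (One Training Pair).** *For grid sampling in $d\ge3$, let $u_1$ be an independent copy of $u$, and put $\hat\gamma=\int\mathcal G(u_1)\big/\int\mathcal G(Pu_1)$. Then*
$$\|\mathcal G(u)-\hat\gamma\,\mathcal A_{\rm sym}(u)\|_*\sim E_{\rm asym}.$$

*Proof.* By (9) and independence, it suffices to show that $\hat\gamma-\gamma_h$ is $o(h^{1+s})$ in root mean square. We drop the index of $u_1$ and write $R_h$ for the remainder in (8). By Lemma 5,
$$|\hat\gamma-\gamma_h|\le\Lambda\Big|\int D\mathcal G(\bar u)w\Big|+\Lambda\|R_h\|_2.$$
The integral equals $-\int we^{\bar u}|\nabla\bar v|^2$. By (12), the first term is therefore $O(h^{s+d/2})$ in root mean square. The second is $O(h^{1+2s-2\epsilon})$, because $R_h$ has bounded fourth moments and $\mathbb P(\Lambda>h^{-\epsilon})=O(h^r)$ for all $r$. Take $\epsilon<s/2$. ∎

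**Remark 14 (Comparison with truncation estimates).** Formulas (12) and (13) also hold for PCA, that is, for a Karhunen–Loève expansion truncated after $n\asymp h^{-d}$ terms. In the plane, they combine with Theorem 10 to give
$$\|\mathcal G(u)-\mathcal G(Pu)\|_*\le Cn^{-(1+s)/2}\sqrt{\log n},\qquad\|\mathbb E\mathcal G(u)-\mathbb E\mathcal G(Pu)\|_2\le Cn^{-1/2-s+\epsilon}.$$
The orders recalled in Section 1 are $n^{-s/2}$ and $n^{-s}$. In $L_2$, both exponents thus improve by essentially $1/2$, with no modification of the truncated problem.

## 5 Conclusion

For Darcy flow with rough Gaussian inputs, the value of removing the input reconstruction depends on the dimension. For $d\ge3$, the reconstructed medium conducts too poorly, and the symmetric framework overestimates the pressure by the relative amount $\mu_h$. The asymmetric framework removes this bias and improves the order from $h^{2s}$ to $h^{1+s}$. In the plane, duality cancels the bias at every order of the Taylor expansion. Solving the equation for the kernel interpolant is then asymptotically optimal among all surrogates with the same observations, including the constant.

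Our results concern the error floors, and we have not quantified how large $N$ and $m$ must be to approach them. The proof uses a periodic input field and the symmetries of the square grid, the latter to make the mean of $\log\mathbf A$ scalar. For rectangular grids we expect an anisotropic bias of order $h^{2s}$ even in the plane. Which scattered planar designs retain optimality remains open.
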